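# A QUANTIZED CUTTING METHOD FOR QUASI-CONVEX OPTIMIZATION WITH TOLERANCE BELOW THE COVERING RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quasi-convex function, Hölder of order $p$, over the points of the lattice $\Delta\mathbb Z^n$ in a compact convex set. For the quantized quasi-subgradient method, Yu and Hu proved a tolerance whose quantization part has order $\Delta^{p/2}$. We propose a cutting method that uses the same inexact quasi-subgradients at feasible lattice points. If the constraint set is a box, or contains the cube of side $\Delta$ centered at an optimal solution, the quantization radius in its tolerance is smaller than the covering radius $\sqrt n\Delta/2$ of the lattice. For exact quasi-subgradients and a box containing a lattice cell, we prove that the best radius attainable with $N$ oracle calls is $\frac\Delta2\big(\sqrt n-(1+o(1))\sqrt{2\ln N}\big)$, provided that $N$ is superpolynomial in the problem size and subexponential in $n$. The bounds count oracle calls, not arithmetic operations.

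**Keywords.** Quasi-convex optimization; Quantization; Noise; Cutting plane method; Oracle complexity.

**2020 Mathematics Subject Classification.** 90C26, 90C10, 90C60.

## 1. INTRODUCTION

Many models in economics and management science, fractional programs among them, lead to minimizing a quasi-convex function over a convex set. Subgradient methods for such problems were analyzed by Kiwiel [11], and by Hu, Yang and Sim [10] in the presence of errors and noise. When the variables have finite precision, as in distributed optimization [14], the problem becomes

$$\min\ f(x)\quad\text{s.t.}\quad x\in X\cap\Lambda,\qquad \Lambda:=\Delta\mathbb Z^n. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, $X$ is closed and convex, and $\Delta>0$. We write $f_*$ for the optimal value and $X^*\neq\emptyset$ for the solution set.

Yu and Hu [15] proposed the quantized approximate quasi-subgradient method (QAQSGM), which rounds each projected subgradient step to $X\cap\Lambda$. Suppose that $X$ has diameter $d$, that $f$ is Hölder of order $p$ with modulus $L$, and that the noise and error levels are $R$ and $\varepsilon$. With the best stepsize, their main result [15, Theorem 3.1] reads

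$$\liminf_{k\to\infty}f(x_k)\le f_*+L(\gamma+Rd)^p+\varepsilon, \tag{1.2}$$

where

$$\gamma=(1+R)\Big(\sqrt n\Delta+\sqrt{n\Delta^2+2d\sqrt n\Delta}\Big). \tag{1.3}$$

We call $\gamma$ in an estimate of the form (1.2) the *quantization radius*.

Two other lines of work bear on the size of $\gamma$. The first concerns low-precision gradient methods. For convex objectives with gradient bound $G$, Li et al. [12, Theorem 2] showed that stochastic rounding reaches the tolerance $G\rho$ at the averaged iterate, where

$$\rho:=\sqrt n\Delta/2$$

is the covering radius of $\Lambda$. Quasi-convex objectives are treated in [4].

The second concerns the oracle complexity of integer optimization [1, 2, 3]. The centerpoint method of Basu and Oertel [3] solves the problem exactly, with a number of exact oracle calls exponential in $n$. Rounding their mixed-integer centerpoints gives $\gamma=(1-t)\rho$ with about $2^{(2t-t^2)n}$ calls (Remark 3.3). In this way $N$ calls gain only $O(\Delta\ln N/\sqrt n)$ over $\rho$.

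We show that the true gain is $\frac\Delta2\sqrt{2\ln N}$ to leading order, in the range of $N$ given in (ii) below. We propose a quantized approximate cutting method (QACM) and prove the following, where $A$ is a quantity of order $n^2\ln(2n(1+d/\Delta))$.

1. Let $X$ be a box, or let $X$ be compact and contain the cube of side $\Delta$ centered at some optimal solution. For $0<t\le1/20$, the QACM satisfies (1.2) with $\gamma=(1-t+16t^2)\rho<\rho$. It needs at most $A^2\exp\big(\frac{nt^2}2+O(nt^4+t\sqrt{nb}+b)\big)$ iterations, where $b=\ln(36n/t^3)$ (Theorem 3.1).
2. Let $X$ be a box containing a lattice cell, and let the oracle be exact. If $\ln N/\ln A\to\infty$ and $\ln N/n\to0$, the best radius attainable with $N$ calls is $\frac\Delta2\big(\sqrt n-(1+o(1))\sqrt{2\ln N}\big)$, and the QACM attains it (Corollary 3.1).
3. For $X=[0,\Delta]^n$ and every $t\in(0,1)$, the radius $(1-t+2/n)\rho$ is reached in $(1+t)^n$ iterations, up to a polynomial factor (Theorem 3.2).

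The main new tool is Lemma 3.4: every finite subset of $\Lambda$ has a point of large halfspace depth whose distance from $\Lambda$ is noticeably less than $\rho$. We make no claim that this point can be computed efficiently. The terms $Rd$ and $\varepsilon$ are the same as in [15], and the unbounded case [15, Theorem 3.2] is not considered.

Section 2 collects notation and known facts. Section 3 describes the QACM, analyzes its convergence, and establishes the lower bound.

## 2. NOTATIONS AND PRELIMINARY RESULTS

The norm $\|\cdot\|$ is Euclidean, $\mathbb S$ is the unit sphere, and $a_+:=\max\{a,0\}$. A *box* is a product of compact intervals. A *lattice cell* is a set $y+[0,\Delta]^n$ with $y\in\Lambda$. For $z\in X$, $\mathbb Q(z)$ denotes a point of $X\cap\Lambda$ nearest to $z$. The mean of a probability measure $\nu$ is $m(\nu)$.

For $t\in(0,1)$ and $\theta=\operatorname{artanh}t$, put

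$$I(t):=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=t\theta-\ln\cosh\theta .$$

Since $I'=\operatorname{artanh}$ is convex on $[0,1)$, we have $t^2/2\le I(t)\le\theta^2/2$.

**Definition 2.1** ([10]). *For $\varepsilon\ge0$, the $\varepsilon$-quasi-subdifferential of $f$ at $x$ is*

$$\partial^*_\varepsilon f(x):=\{g:\langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)-\varepsilon\}.$$

**Definition 2.2.** *The halfspace (Tukey) depth of $z$ in a nonempty finite set $S$ is*

$$\operatorname{depth}(z,S):=\min_{g\in\mathbb R^n}\frac{|\{y\in S:\langle g,y-z\rangle\ge0\}|}{|S|}.$$

**Lemma 2.1** (Grünbaum [8]). *A closed halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.*

**Lemma 2.2** (Hoeffding [9]). *Let $\Sigma$ be a sum of $n$ independent random variables, each with values in an interval of length $2\theta$. Then $\Pr(\Sigma>\mathbb E\Sigma+\theta\sqrt{2nb})\le e^{-b}$ for all $b>0$.*

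## 3. QUANTIZED APPROXIMATE CUTTING METHOD

The method follows the centerpoint scheme of [3], except that the cut passes through a point $z_k$ that need not lie in $\Lambda$, while the oracle is called at $\mathbb Q(z_k)$. No function values are used.

**Quantized approximate cutting method (QACM).** Fix a nonempty finite set $S_0\subseteq X\cap\Lambda$ and a *center rule*, which assigns a point $z(S)\in\operatorname{conv}S$ to each nonempty $S\subseteq S_0$. For $k=0,1,\dots$, set

$$z_k:=z(S_k),\qquad x_k:=\mathbb Q(z_k),$$

obtain $\tilde g_k=g_k+r_k$ with $g_k\in\partial^*_{\varepsilon_k}f(x_k)\cap\mathbb S$, and put

$$S_{k+1}:=\{y\in S_k:\langle\tilde g_k,y-z_k\rangle<0\}.$$

If this set is empty, a *cycle* ends and $S_{k+1}$ is reset to $S_0$.

### 3.1. Convergence Analysis for a Compact X

The first three assumptions are those of [15, Theorem 3.1].

**Assumption 1.** *$X$ is compact, with diameter $d$.*

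**Assumption 2.** *There are $p,L>0$ such that $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$.*

**Assumption 3.** *$\|r_k\|\le R$ for all $k$, and $\limsup_{k\to\infty}\varepsilon_k=\varepsilon$.*

**Assumption 4.** *$S_0\cap X^*\ne\emptyset$, and every point of $\operatorname{conv}S_0$ has a nearest point of $\Lambda$ that lies in $X$.*

Assumption 4 holds in each of the following cases, with $S_0$ depending only on $X$ and $\Delta$.

- $X$ is a box, and $S_0=X\cap\Lambda$.
- $x^*+[-\frac\Delta2,\frac\Delta2]^n\subseteq X$ for some $x^*\in X^*$, and $S_0=\{y\in\Lambda:y+[-\frac\Delta2,\frac\Delta2]^n\subseteq X\}$. By convexity, $X$ then contains this cube around every point of $\operatorname{conv}S_0$.

Some condition linking $X$ and $\Lambda$ is needed in [15] as well; see Remark 3.1. From now on,

$$A:=n(n+1)\ln\big(2n(1+d/\Delta)\big)>1 .$$

The first lemma reduces the analysis to a geometric question. Its use of the Hölder condition is standard [10, 11, 15].

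**Lemma 3.1.** *Suppose that Assumptions 1–3 hold and $S_0\cap X^*\neq\emptyset$. Suppose that $\operatorname{depth}(z_k,S_k)\ge\kappa>0$ and $\|x_k-z_k\|\le\gamma$ for all $k$. Then every cycle has at most $\lceil A/\kappa\rceil$ iterations and contains an index $k$ with*

$$f(x_k)\le f_*+L(\gamma+Rd)^p+\varepsilon_k. \tag{3.1}$$

*In particular, (1.2) holds.*

*Proof.* We have $|S_0|\le(1+d/\Delta)^n\le e^A$, and each iteration removes at least the fraction $\kappa$ of the current set. Since $(1-\kappa)^Ne^A<1$ for $N\ge A/\kappa$, the bound on the length of a cycle follows.

Fix $x^*\in S_0\cap X^*$, and let $k$ be the iteration of the cycle that removes $x^*$. Then $\langle\tilde g_k,z_k-x^*\rangle\le0$, so

$$\langle g_k,x_k-x^*\rangle\le\|x_k-z_k\|-\langle r_k,z_k-x^*\rangle\le\gamma+Rd .$$

If (3.1) failed, some $a>\gamma+Rd$ would satisfy $f(x^*+ag_k)\le f_*+La^p<f(x_k)-\varepsilon_k$. Definition 2.1 would then give $\langle g_k,x_k-x^*\rangle\ge a$, a contradiction. ∎

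The mean of a large subset of $S$ can have small depth because of outliers. The next lemma repairs this by moving the mean slightly toward a fixed point $w$. The passage to a well-rounded subset is in the spirit of the outlier removal of Dunagan and Vempala [5].

**Lemma 3.2.** *Let $S\subset\Lambda$ be nonempty with diameter at most $d$. There exist a nonempty $T\subseteq S$, with uniform probability measure $\mu$, and a point $w\in\operatorname{conv}T$ with the following property. Let $K\ge1$, $\beta>0$ and $18n\beta\le\lambda\le1$, and let $\nu$ be a probability measure on $T$ such that*

$$\nu(H)\le K\mu(H)+\beta\quad\text{for all }H\subseteq T. \tag{3.2}$$

*Then $z:=\lambda w+(1-\lambda)m(\nu)$ satisfies $\operatorname{depth}(z,S)\ge\beta/(eAK)$.*

*Proof.* Rescale so that $\Delta=1$, and let $U:=(2n(1+d))^n$. For a nonempty $T\subseteq S$ of affine dimension $j$, define

$$V(T):=U^j\,j!\operatorname{vol}_j(\operatorname{conv}T),$$

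with $\operatorname{vol}_0:=1$. The hull contains a lattice $j$-simplex, whose Gram determinant is a positive integer, and it lies in a $j$-cube of side $d$. Therefore

$$U^j\le V(T)\le U^{j+1}/2, \tag{3.3}$$

and in particular $1\le V(T)\le e^A$. Choose $T$ to maximize $|T|\,V(T)^{-1/A}$. Comparison with $S$ gives $|T|\ge|S|/e$. Let $w$ be the centroid of $P:=\operatorname{conv}T$ in its affine hull.

Fix $g\in\mathbb R^n$, and put

$$W:=\max_{y,y'\in T}\langle g,y-y'\rangle,\qquad H:=\{y\in T:\langle g,y-z\rangle\ge0\}.$$

It suffices to prove $\mu(H)\ge\beta/(AK)$. If $W=0$, then $H=T$. So let $W>0$, and consider the nonempty set

$$T':=\{y\in T:\langle g,y-w\rangle\le W/(9n)\}.$$

The polytope $P$ contains the two cones over any level section of $\langle g,\cdot\rangle$ with apexes at a maximizer and a minimizer of this function. Hence, under the uniform distribution on $P$, the density of $\langle g,\cdot\rangle$ is at most $n/W$. By Lemma 2.1, $\operatorname{conv}T'$ occupies at most the fraction $1-\frac1e+\frac19<\frac34$ of $P$.

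This gives $V(T')\le\frac34V(T)$ if $T'$ and $T$ have the same dimension, and (3.3) gives it otherwise. By the choice of $T$,

$$\mu(T')\le(3/4)^{1/A}\le1-\frac1{4A}.$$

Suppose that $\mu(H)<\beta/(AK)$. Then $\mu(H)<1/(4A)$, so some $y\in T$ lies in neither $T'$ nor $H$. Consequently $\langle g,w-z\rangle<-W/(9n)$. On the other hand, (3.2) gives $\nu(H)\le2\beta$, whence $\langle g,m(\nu)-z\rangle\le2\beta W$. Thus

$$0=\lambda\langle g,w-z\rangle+(1-\lambda)\langle g,m(\nu)-z\rangle<-\frac{\lambda W}{9n}+2\beta W\le0,$$

which is impossible. ∎

We shall take for $\nu$ the conditional law of a random point of $T$ given a weak noisy observation of it. Such decompositions are familiar from stochastic localization [6, 7]. Here their purpose is to push the coordinates of the mean away from the half-integers. A random choice of $\lambda$ keeps a coordinate from landing on another half-integer. We first treat one coordinate, scaled so that the lattice consists of the odd integers.

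**Lemma 3.3.** *Let $0<t\le1/20$ and $|w|\le1$. Let $Y$ be a random odd integer with finitely many values, and let $\xi\in\{-1,1\}$ satisfy $\mathbb E[\xi\mid Y]=t\operatorname{sgn}Y$. Let $\lambda$ be uniform on $[t,13t]$ and independent of $(Y,\xi)$. Then $Z:=\lambda w+(1-\lambda)\mathbb E[Y\mid\xi]$ satisfies*

$$\mathbb E\operatorname{dist}^2(Z,2\mathbb Z+1)\le1-2t+31t^2 .$$

*Proof.* The function $\psi(u):=1-\operatorname{dist}^2(u,2\mathbb Z+1)$ is nonnegative and $2$-periodic, and it equals $|u|(2-|u|)$ for $|u|\le2$. We must show that $\mathbb E\psi(Z)\ge2t-31t^2$. Write $a_\pm:=\mathbb E[Y\mid\xi=\pm1]$. Each value of $\xi$ has probability at least $(1-t)/2$.

*Case 1: $|a_+|,|a_-|\le2-3t$.* Then $|Z|\le2-3t$. Fix $\lambda$. If one of the two values of $|Z|$ is at least $3t$, then

$$\mathbb E[\psi(Z)\mid\lambda]\ge\tfrac{1-t}2\cdot3t(2-3t)\ge2t.$$

Otherwise $\psi(Z)\ge(2-3t)|Z|\ge(2-3t)\xi Z$. Since $|Y|\ge1$ and $|\mathbb E\xi|\le t$,

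$$\mathbb E[\xi Z\mid\lambda]=\lambda w\,\mathbb E\xi+(1-\lambda)t\,\mathbb E|Y|\ge(1-2\lambda)t .$$

In both situations $\mathbb E[\psi(Z)\mid\lambda]\ge(2-3t)(1-2\lambda)t$. As $\mathbb E\lambda=7t$, we obtain

$$\mathbb E\psi(Z)\ge(2-3t)(1-14t)t\ge2t-31t^2.$$

*Case 2: $|a|>2-3t$ for some $a\in\{a_+,a_-\}$.* Given the corresponding value of $\xi$, the variable $Z$ is uniform on an interval of length $12t|a-w|\ge12t(1-3t)\ge10t$. Split this interval into pieces with lengths $l\in[10t,20t]$, so that $l\le1$.

Among the subsets of $\mathbb R/2\mathbb Z$ of measure $l$, the integral of $\psi$ is smallest on $[-l/2,l/2]$. Hence the average of $\psi$ over each piece is at least

$$\frac l2-\frac{l^2}{12}\ge5t-\frac{25}3t^2\ge\frac92t.$$

Therefore $\mathbb E\psi(Z)\ge\frac{1-t}2\cdot\frac92t\ge2t$. ∎

**Lemma 3.4.** *Let $0<t\le1/20$ and $b:=\ln(36n/t^3)$. For every nonempty $S\subset\Lambda$ of diameter at most $d$, there is $z\in\operatorname{conv}S$ such that*

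$$\operatorname{dist}(z,\Lambda)\le(1-t+16t^2)\rho\quad\text{and}\quad\operatorname{depth}(z,S)\ge\frac1A\exp\big(-nI(t)-2t\sqrt{nb}-2b\big).$$

*Proof.* Let $\Delta=1$, and take $T,\mu,w$ from Lemma 3.2. Put $c_i:=\lfloor w_i\rfloor+\frac12$ and $\sigma_i(y):=\operatorname{sgn}(y_i-c_i)$. For $s\in\{-1,1\}^n$ and $y\in T$, define

$$\ell(s,y):=\prod_{i=1}^n\big(1+ts_i\sigma_i(y)\big),\qquad q(s):=\sum_{y\in T}\mu(y)\ell(s,y),\qquad\nu_s(y):=\frac{\mu(y)\ell(s,y)}{q(s)}. \tag{3.4}$$

Draw $y$ from $\mu$, and then draw $s$ with probability $2^{-n}\ell(s,y)$. Given $y$, the signs $s_i$ are independent with means $t\sigma_i(y)$. The law of $s$ is $2^{-n}q(s)$, and $\nu_s$ is the law of $y$ given $s$. Let $\lambda$ be independent and uniform on $[t,13t]$, and set

$$z:=\lambda w+(1-\lambda)m(\nu_s)\in\operatorname{conv}S .$$

*The distance.* Fix $i$ and condition on $(s_j)_{j\ne i}$. This changes the law of $y$, but not the law of $s_i$ given $y$. So Lemma 3.3 applies conditionally, with $Y=2(y_i-c_i)$, with $\xi=s_i$, and with $2(w_i-c_i)$ in place of $w$. The resulting variable $Z$ is $2(z_i-c_i)$. Averaging and summing over $i$ gives

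$$\mathbb E\operatorname{dist}^2(z,\mathbb Z^n)\le(1-2t+31t^2)\rho^2.$$

Since $0<1-2t+32t^2\le1$, Markov's inequality shows that, with probability at least $t^2$,

$$\operatorname{dist}^2(z,\mathbb Z^n)\le(1-2t+32t^2)\rho^2\le(1-t+16t^2)^2\rho^2. \tag{3.5}$$

The last inequality holds because the two coefficients differ by $t^2(1-16t)^2$.

*The depth.* Given $y$, the variables $\ln(1+ts_i\sigma_i(y))$ are independent with mean $I(t)$. They range over an interval of length $2\operatorname{artanh}t\le2\sqrt2\,t$. By Lemma 2.2,

$$\Pr\big(\ln\ell(s,y)>nI(t)+2t\sqrt{nb}\big)\le e^{-b}.$$

Also $\Pr(q(s)<e^{-b})\le e^{-b}$, because $s$ has the law $2^{-n}q(s)$. Put

$$K:=\exp\big(nI(t)+2t\sqrt{nb}+b\big),\qquad\beta:=\frac t{18n},\qquad B_s:=\{y\in T:\nu_s(y)>K\mu(y)\}.$$

Then

$$\mathbb E\,\nu_s(B_s)=\Pr(y\in B_s)\le2e^{-b}=t^2\beta,$$

and therefore $\Pr(\nu_s(B_s)>\beta)<t^2$.

It follows that some pair $(s,\lambda)$ satisfies both (3.5) and $\nu_s(B_s)\le\beta$. For this pair, $\nu_s$ satisfies (3.2), and $18n\beta=t\le\lambda\le1$. Lemma 3.2 gives $\operatorname{depth}(z,S)\ge\beta/(eAK)\ge e^{-b}/(AK)$, as required. ∎

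We can now state the main convergence theorem.

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold. Let $0<t\le1/20$ and $b=\ln(36n/t^3)$, and run the QACM with a center rule given by Lemma 3.4. Then*

$$\liminf_{k\to\infty}f(x_k)\le f_*+L\Big((1-t+16t^2)\frac{\sqrt n\Delta}2+Rd\Big)^p+\varepsilon .$$

*More precisely, every cycle has at most*

$$\Big\lceil A^2\exp\big(nI(t)+2t\sqrt{nb}+2b\big)\Big\rceil \tag{3.6}$$

*iterations, and contains an iterate satisfying (3.1) with $\gamma=(1-t+16t^2)\rho$.*

*Proof.* By Assumption 4, $\|x_k-z_k\|=\operatorname{dist}(z_k,\Lambda)$. The assertions follow from Lemmas 3.4 and 3.1. ∎

**Remark 3.1.** The proof of [15, Lemma 3.3] uses the inequality $\|\mathbb Q(z)-z\|\le\sqrt n\Delta$ for $z\in X$. This is an additional hypothesis, and it cannot simply be dropped. Let $\Delta=1$ and $f=\|\cdot\|$, and let $X$ be the segment from $0$ to $(M,1)$, with an integer $M>4$. With stepsize $\sqrt M$, the QAQSGM never leaves $(M,1)$. Its error exceeds $M$, whereas the estimate in [15] is $O(\sqrt M)$.

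If this hypothesis replaces Assumption 4, take $S_0=X\cap\Lambda$ and use ordinary centerpoints, which have depth at least $1/(n+1)$. Lemma 3.1 then gives $\gamma=\sqrt n\Delta$, which is still smaller than (1.3).

**Remark 3.2.** A change of method is necessary, because the order of (1.3) is attained by the QAQSGM. Let $\Delta=1$ and $X=[-M,M]^n$, with integers $M\ge n\ge2$. Given a stepsize $v$, take exact unit subgradients of the $1$-Lipschitz function

$$f(x)=\alpha\sum_{i<n}|x_i|+\alpha'|x_n|,\qquad \alpha=\min\Big\{\frac1{3v},\frac1{\sqrt{2n}}\Big\},\quad\alpha'=\sqrt{1-(n-1)\alpha^2}.$$

If the first $n-1$ coordinates start at $M$, they never move. For $v\le4\sqrt{nM}$, this keeps $f\ge\sqrt{nM}/24$.

For larger $v$, put $j:=\min\{2M,\lfloor v\alpha'+\frac12\rfloor\}\ge2\sqrt{nM}$, and resolve ties in favor of the longer step. The last coordinate, started at $\lfloor j/2\rfloor$, alternates between this value and $-\lceil j/2\rceil$, so the same bound holds. Here $\sqrt{nM}=\sqrt{d\sqrt n\Delta/2}$.

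### 3.2. Convergence Analysis for Binary Quantization

When each variable has two levels, a different center rule gives a bound for every $t\in(0,1)$. We replace the random observation $s$ by the most likely one. The averaging step is the one used for the Elias–Bassalygo bound in coding theory.

**Theorem 3.2.** *Let $X=[0,\Delta]^n$, $S_0=X\cap\Lambda$ and $0<t<1$, and suppose that Assumptions 2–3 hold. There is a center rule for which every cycle of the QACM has at most $\lceil49n^2A^2(1+t)^n\rceil$ iterations, and contains an iterate satisfying (3.1) with $\gamma=(1-t+2/n)\rho$.*

*Proof.* Let $\Delta=1$. Given $S\subseteq S_0$, take $T,\mu,w$ from Lemma 3.2, and use (3.4) with $\sigma_i(y):=2y_i-1$. Let $s$ maximize $q$. The average of $q$ over all sign vectors is $1$, so $q(s)\ge1$ and $\nu_s\le(1+t)^n\mu$.

Let $s'$ differ from $s$ only in coordinate $i$. Then

$$1\ge\frac{q(s')}{q(s)}=\sum_y\nu_s(y)\frac{1-ts_i\sigma_i(y)}{1+ts_i\sigma_i(y)}=\frac{1+t^2-2ts_i\,(2m(\nu_s)_i-1)}{1-t^2},$$

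that is, $s_i(2m(\nu_s)_i-1)\ge t$.

Hence $z:=\frac1nw+(1-\frac1n)m(\nu_s)$ satisfies $t-\frac2n\le s_i(2z_i-1)\le1$ for all $i$. So $z$ lies within $(1-t+2/n)\rho$ of a vertex of $X$. Lemma 3.2, with $\beta=1/(18n^2)$ and $K=(1+t)^n$, gives

$$\operatorname{depth}(z,S)\ge\big(49n^2A(1+t)^n\big)^{-1}.$$

Lemma 3.1 completes the proof. ∎

### 3.3. Lower Bound and the Optimal Tolerance

An *exact oracle* returns, at a point $x$, the value $f(x)$ and a vector in $\partial_0^*f(x)\cap\mathbb S$. The next proof follows the classical pattern of hiding the solution among many candidates [3, 13].

**Theorem 3.3.** *Let $X$ be compact and convex and contain a lattice cell. Let $0<t<1$ and $p,L>0$. Consider any method, possibly randomized, that calls an exact oracle at $N$ adaptively chosen points $x_0,\dots,x_{N-1}\in\mathbb R^n$. There are a continuous quasi-convex function $f$ satisfying Assumption 2, convex if $p\ge1$, and an exact oracle for it such that*

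$$\Pr\Big(x_k\in X\cap\Lambda\ \text{ and }\ f(x_k)<f_*+L\big((1-t)\rho\big)^p\ \text{ for some }k<N\Big)\le Ne^{-nI(t)} .$$

*Proof.* Let $c$ be the center of the cell. For each vertex $y$ of the cell, define

$$U_y:=\{u\in\mathbb S:\langle u,y-c\rangle\le t\rho\},\qquad F_y(x):=\max_{u\in U_y}\langle u,x-c\rangle,\qquad f_y:=L(F_y-t\rho)_+^p .$$

The function $F_y$ is convex and $1$-Lipschitz. Thus $f_y$ is continuous and quasi-convex, and it is convex if $p\ge1$. Since $f_y(y)=0$, its optimal value is $0$. Every optimal $x^*$ has $F_y(x^*)\le t\rho$, so $f_y(x)\le L\|x-x^*\|^p$. This is Assumption 2.

Let $u$ attain the maximum defining $F_y(x)$. If $f_y(x')<f_y(x)$, then $\langle u,x'-c\rangle\le F_y(x')<\langle u,x-c\rangle$. Hence $u\in\partial_0^*f_y(x)$.

Put $u(x):=(x-c)/\|x-c\|$, and let $u(c)$ be a fixed unit vector. If $u(x)\in U_y$, then $u(x)$ is a maximizer, and we let the oracle return

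$$L(\|x-c\|-t\rho)_+^p\quad\text{and}\quad u(x). \tag{3.7}$$

Otherwise it returns $f_y(x)$ and any maximizer.

Now let $y$ be a uniformly random vertex, and let $\theta=\operatorname{artanh}t$. The function $a\mapsto\ln\cosh\sqrt a$ is concave. For fixed $u\in\mathbb S$, the exponential Markov inequality therefore gives

$$\Pr(u\notin U_y)\le e^{-n\theta t}\prod_{i=1}^n\cosh(\theta\sqrt n\,u_i)\le e^{-n\theta t}\cosh^n\theta=e^{-nI(t)} .$$

Fix the random choices of the method and answer all its calls by (3.7). The resulting $N$ points do not depend on $y$. With probability at least $1-Ne^{-nI(t)}$, all of them satisfy $u(x_k)\in U_y$, and then the run on $f_y$ is identical to this run.

Every $x\in\Lambda$ has $\|x-c\|\ge\rho$. So in that event every lattice point queried has value at least $L((1-t)\rho)^p$. Averaging over the random choices of the method yields a vertex $y$ with the required property. ∎

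Define the *optimal radius* $\gamma_N$ by

$$L\gamma_N^p:=\inf\ \sup\ \Big(\min_{k<N}f(x_k)-f_*\Big).$$

The infimum is over deterministic methods making $N$ calls at points of $X\cap\Lambda$. The supremum is over continuous quasi-convex functions satisfying Assumption 2, together with their exact oracles.

**Corollary 3.1.** *Let $X$ be a box containing a lattice cell, and let $A^{13}\le N\le e^{n/800}$. Then*

$$0\le\frac{2\gamma_N}\Delta-\Big(\sqrt n-\sqrt{2\ln N}\Big)\le4\sqrt{\ln A}+\frac{34\ln N}{\sqrt n},$$

*and the upper bound is achieved by the QACM. In particular, if $\ln N/\ln A\to\infty$ and $\ln N/n\to0$, then*

$$\gamma_N=\frac\Delta2\Big(\sqrt n-(1+o(1))\sqrt{2\ln N}\Big).$$

*Proof.* If $\sqrt{2\ln N/n}<t<1$, then $Ne^{-nI(t)}<1$, and Theorem 3.3 gives $\gamma_N\ge(1-t)\rho$. Letting $t$ decrease to $\sqrt{2\ln N/n}$ proves the lower bound.

The hypothesis forces $n>3000$. Hence $A\ge n^2$ and $\ln A\ge4$. Put

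$$\theta:=\frac{\sqrt{2\ln N}-4\sqrt{\ln A}}{\sqrt n},\qquad t:=\tanh\theta .$$

Then $2/\sqrt n\le\theta\le1/20$ and $\theta-\theta^3/3\le t\le\theta$. In particular $t\ge n^{-1/2}$, so $b\le\ln(36n^{5/2})\le2\ln A$. The logarithm of the quantity inside the ceiling in (3.6) is at most

$$2\ln A+\tfrac12\big(\theta\sqrt n+2\sqrt b\big)^2\le\tfrac12\big(\theta\sqrt n+4\sqrt{\ln A}\big)^2=\ln N .$$

Theorem 3.1, with $R=0$ and $\varepsilon_k=0$, now gives

$$\gamma_N\le(1-t+16t^2)\rho\le(1-\theta+17\theta^2)\rho.$$

Since $\theta^2\le2\ln N/n$, the upper bound follows. ∎

**Corollary 3.2.** *Let $X=[0,\Delta]^n$, fix $0<\delta<\ln2$, and let $N=\lceil2^ne^{-\delta n}\rceil$. Let $h(a):=-a\ln a-(1-a)\ln(1-a)$ on $[0,\frac12]$. Then, as $n\to\infty$,*

$$h^{-1}(\delta)-o(1)\le\frac{\gamma_N}{\sqrt n\Delta}\le1-e^{-\delta}+o(1).$$

*Proof.* Write $t=1-2a$ with $0<a<\frac12$. Then $(1-t)\rho=a\sqrt n\Delta$, $I(t)=\ln2-h(a)$ and $1+t=2(1-a)$. Apply Theorem 3.3 when $h(a)<\delta$, and Theorem 3.2 when $1-a<e^{-\delta}$. ∎

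**Remark 3.3.** The closest earlier result is due to Basu and Oertel [3, Theorem 15 and Corollary 16]. It implies that every nonempty finite $S\subset\mathbb Z^n$ has a point in $\mathbb Z^{n-j}\times\mathbb R^j$ of depth at least $2^{j-n}/(j+1)$. By Lemma 3.1, this gives the radius $\sqrt j\Delta/2$ under Assumptions 1–4. The radius $(1-t)\rho$ thus costs $2^{(2t-t^2)n}$ calls, up to a factor polynomial in $A$.

That exponent is linear in $t$ near $0$, while the exponent in Theorem 3.1 is quadratic. For example, if $\ln(d/\Delta)$ is polynomial in $n$, the bound for the radius $\rho-\Delta$ drops from about $2^{4\sqrt n}$ calls to polynomially many. In the setting of Corollary 3.2, centerpoint rounding gives $\sqrt{\delta/(4\ln2)}$, compared with our $1-e^{-\delta}\le\delta$.

**Remark 3.4.** Two gaps remain when $N$ is exponential in $n$. On a box containing a lattice cell, with $t$ small and fixed and $\ln A=o(n)$, Theorems 3.1 and 3.3 show that the radius $(1-t)\rho$ costs $\exp\big(n(t^2/2+O(t^3))+o(n)\big)$ calls. We have not proved that the exponent equals $I(t)$. As $\delta\to0$, the two bounds in Corollary 3.2 differ by a factor of order $\ln(1/\delta)$.
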